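# CVaR anchor regression generalizes to unseen environments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Londschien (2026) showed that the CVaR anchor loss equals the worst-case risk over a set of shifts built from the training environments. A new environment can lie outside this set unless the number $m$ of training environments is exponential in the dimension $p$. We extend the guarantee to the population from which the environments are drawn, with no further assumption on shifts or noise. Simultaneously for all linear predictors and tuning parameters, $1+\tau$ times the training loss bounds the population worst-case risk, once a fraction of order $p/(\tau m)$ of the environments is set aside. This order is optimal. With nothing set aside, we bound the relative excess worst-case risk of the fitted predictor. For bounded environments and tail level $\alpha$, it has order $p/(\alpha m)+1/\sqrt{\alpha m}$, improving on the usual $\sqrt{p/(\alpha m)}$. The bound extends to arbitrary tails and is minimax optimal for rare shifts. Both results follow from a uniform deviation inequality that needs no moment condition and has no logarithm of $m$ or $p$.

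## 1 Introduction

A model fitted to data from $m$ hospitals or regions is usually meant for others as well. Consider a linear predictor $X^Tb$ of $Y$ with $d$ covariates, and let $p=d+1$. Write $\mu_e(b)$ and $\sigma_e^2(b)$ for the mean and variance of its residual in environment $e$. CVaR anchor regression (Londschien, 2026) minimizes
$$\hat R(b)=\frac1m\sum_{i=1}^m\sigma_{e_i}^2(b)+\gamma\,\widehat{\mathrm{CVaR}}_\alpha\big(\mu_e(b)^2\big),$$
where the conditional value at risk (CVaR) averages the largest $\alpha m$ training values. The case $\alpha=1$ is anchor regression (Rothenhäusler et al., 2021).

Londschien's main theorem identifies $\hat R(b)$ with the largest risk over a union of ellipsoids of shifts. These ellipsoids are determined by the training shifts. The theorem does not say what $\hat R(b)$ guarantees for further environments, or how many environments are needed to prepare for shifts of probability $\alpha$.

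We answer both questions for environments drawn independently from an unknown population.

- The training loss bounds the worst-case risk of the population, up to a factor $1+\tau$ and an exceptional fraction $O(p/(\tau m))$ of environments (Theorem 3). No smaller order is possible (Proposition 4).
- The relative excess worst-case risk of the minimizer is governed by the share of the risk that a fraction $p/m$ of the environments can carry. The term of order $m^{-1/2}$ does not involve the dimension (Theorem 6). Theorem 7 gives a matching lower bound for $\alpha\le1/(4d)$.

**Related work.** Londschien (2026) proves consistency and asymptotic normality in fixed dimension. Kostin et al. (2025) study test shifts in directions absent from training, and Eastwood et al. (2022) study quantiles of the risk over randomly drawn environments. General bounds for learning with CVaR assume bounded or Lipschitz losses, or moment conditions, and the complexity of the model multiplies a term of order $m^{-1/2}$ or larger (Soma and Yoshida, 2020; Levy et al., 2020; Mulumudi et al., 2026).

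With an extra factor $\log m$ in the exceptional fraction, Theorem 3 can be derived from relative Vapnik–Chervonenkis bounds (Anthony and Shawe-Taylor, 1993). Related results without this factor cover special cases. Oliveira (2016) treats $\alpha=1$ under a fourth moment condition. Guédon et al. (2022) and Hayakawa et al. (2023) place a deterministic body inside the convex hull of a sample, which corresponds to $\alpha\le1/m$. Scenario theory bounds exceedance probabilities at the optimizer only (Calafiore and Campi, 2005; Ramponi and Campi, 2018).

The closest precedent for Theorem 6 is Carmon et al. (2024). They obtain the rate $p/m+m^{-1/2}$, up to logarithms, for Lipschitz convex losses on a bounded set. We use their decomposition into a gradient and a nonnegative remainder. Our bound needs no boundedness, has no logarithms, and is sharp in $\alpha$.

**Example 1.** Let the shifts $\delta_e$ be uniform on the unit sphere of $\mathbb R^d$. A new shift $\delta$ can belong to the training robustness set only if $\gamma\max_i(\delta^T\delta_{e_i})^2\ge1$. This has probability at most $2m\exp(-d/(2\gamma))$, whatever the value of $\alpha$. Yet for $\gamma\ge2$, Theorem 3 shows that the risk bound $\hat R(b)$ holds for all but a fraction $3\alpha/\gamma$ of new shifts once $m$ is of order $p\gamma/\alpha$.

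## 2 Random environments and shift robustness

An environment $e$ consists of a shift $\delta_e$ and a centered law for the noise $\varepsilon$. These may be related in any way. Within $e$,
$$(X^T,Y,H^T)^T=(\mathrm{Id}-B)^{-1}(\varepsilon+\delta_e),$$
where $H$ is hidden and $B$ is fixed. The training environments $e_1,\dots,e_m$ are independent draws from a law $P$ under which shift and noise have finite second moments. Their empirical law is $P_m$. Until Section 3.3, the means and covariances of $(X,Y)$ in the training environments are known.

We write $P[g]=\int g_e\,dP(e)$. The constants $C,c>0$ are universal, and $C_\eta$ depends only on $\eta$. Their values may change between occurrences. Proofs are in Appendix A.

### 2.1 The guarantee for a given set of environments

For $\alpha\in(0,1]$, let $\mathcal Q_\alpha(P)$ be the set of probability measures $Q\le P/\alpha$, so that $\mathrm{CVaR}^P_\alpha(g)=\sup_{Q\in\mathcal Q_\alpha(P)}Q[g]$. For $\gamma>0$, put
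$$C_{\alpha,\gamma}(P)=\bigcup_{Q\in\mathcal Q_\alpha(P)}\{v: vv^T\preceq\gamma\,Q[\delta\delta^T]\}.$$
Let $\mathbb E^P_v$ denote expectation when the shift is $v$ and the noise law is averaged over $P$.

**Theorem 1** (Londschien, 2026, Theorem 3, with anchor $\delta_e$). *For every $b$,*
$$R(b;P):=\sup_{v\in C_{\alpha,\gamma}(P)}\mathbb E^P_v[(Y-X^Tb)^2]=P[\sigma^2(b)]+\gamma\,\mathrm{CVaR}^P_\alpha(\mu(b)^2).$$

We can compute $\hat R(b)=R(b;P_m)$, and we want to control $R(b):=R(b;P)$.

### 2.2 The guarantee for unseen environments

A shift of probability much smaller than $1/m$ is likely to be missed, and it can be arbitrarily large. Any distribution-free statement must therefore allow exceptions.

**Definition 2** (Trimming). A *$\beta$-trimming* of $P$ replaces a measure $\nu\le P$ of mass at most $\beta$ by the same mass on the environment with no shift and no noise. Let $R^\beta(b)$ be the infimum of $R(b;P')$ over all $\beta$-trimmings $P'$ of $P$.

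**Theorem 3** (Robustness to unseen environments). *Let $\tau\in(0,1]$, $\eta\in(0,1)$, and*
$$\beta=C\,\frac{p+\log(1/\eta)}{\tau m}.$$
*With probability at least $1-\eta$, simultaneously for all $b\in\mathbb R^d$, $\alpha\in(0,1]$ and $\gamma>0$,*
$$R^\beta(b)\le(1+\tau)\hat R(b).\tag{1}$$
*On the same event, if $\gamma\ge1+\tau$, then*
$$P\big(e:\ \mathbb E^{P_m}_{\delta_e}[(Y-X^Tb)^2]>\hat R(b)\big)\le(1+\tau)\frac\alpha\gamma+\beta.\tag{2}$$

The predictor and both tuning parameters may thus be chosen from the data. The exceptional environments depend on $b$. Example 1 shows that they cannot be replaced by the environments whose shifts lie outside $C_{\alpha,\gamma}(P_m)$.

**Proposition 4** (The trimmed fraction is optimal). *Let $\tau\le c$, $\alpha m\ge d/\tau^2$, and $\beta=cd/(\tau m)$. There is a law $P$ for which, with probability at least $c$, inequality (1) fails for some $b$.*

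### 2.3 A deviation inequality without moment conditions

The following result is our main tool. All functions are assumed measurable in $e$.

**Theorem 5.** *Let $e_1,\dots,e_m$ be independent with any law $P$. Let $N_e$ be a seminorm on $\mathbb R^p$, let $\Theta\subseteq\mathbb R^p$, and let $f_e:\Theta\to[0,1]$ satisfy*
$$|f_e(u)-f_e(u')|\le A\,N_e(u-u')$$
*for some $A\ge1$. Fix $\lambda\in(0,1]$. With probability at least $1-\eta$, for all $u\in\Theta$,*
$$\big|P_m[f(u)]-P[f(u)]\big|\le\lambda P[f(u)]+P_m[(N(u)-1)_+]+C\,\frac{p\log(2A)+\log(1/\eta)}{\lambda m}.$$

The seminorms need not be integrable. Their size enters only through an observed average.

## 3 Excess worst-case risk

### 3.1 A fast rate

Let $\hat b$ be any minimizer of $\hat R$, and let $R^\star=\min_bR(b)$. Define
$$W_e(b)=\sigma_e^2(b)+\frac\gamma\alpha\mu_e(b)^2,\qquad \omega(\beta)=\sup_b\ \sup_{\nu\le P,\ \nu[1]\le\beta}\frac{\nu[W(b)]}{R(b)},$$
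with $0/0=0$. Then $\omega(\beta)$ bounds the share of the worst-case risk carried by any fraction $\beta$ of the environments.

**Theorem 6** (Oracle inequality). *Let*
$$r=\omega(p/m)+\frac p{\alpha m}+\sqrt{\frac{1-\alpha}{\alpha m}}.$$
*If $C_\eta r\le1$, then with probability at least $1-\eta$,*
$$\sup_{v\in C_{\alpha,\gamma}(P)}\mathbb E_v^P[(Y-X^T\hat b)^2]\le(1+C_\eta r)\,R^\star.$$

The supremum is over the full population robustness set. No bound on $b$, eigenvalue condition, or smoothness of the shift distribution is required.

### 3.2 Minimax optimality

**Theorem 7** (Lower bound). *Let $\alpha\le1/(4d)$ and $\alpha m\ge p$. Let $\omega_0:[0,\alpha]\to[0,\infty)$ be concave and nondecreasing, with $\omega_0(\alpha)\ge17$ and $\omega_0(p/m)\le1$. For every estimator $\tilde b$ based on $e_1,\dots,e_m$, there is a law $P$ with $\omega\le\omega_0$ on $[0,\alpha]$ such that, with probability at least $1/15$,*
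$$R(\tilde b)\ge\Big(1+c\Big(\omega_0(p/m)+\frac p{\alpha m}+\frac1{\sqrt{\alpha m}}\Big)\Big)R^\star.$$

In this range of $\alpha$, CVaR anchor regression therefore attains the minimax rate for every such tail bound $\omega_0$, without knowing $\omega_0$.

### 3.3 Finitely many observations per environment

Suppose each environment supplies $n\ge2$ independent observations. The plug-in estimator $\hat b_n$ replaces $\mu_e$ and $\sigma_e^2$ by the sample mean and the sample variance with divisor $n$. Let $r_n$ be the rate $r$ of Theorem 6 with the same replacement in the definitions of $W$ and $R$.

**Corollary 8.** *Let $r'=r_n+1/n+\sqrt{\gamma/(\alpha n)}$. If $C_\eta r'\le1$, then $R(\hat b_n)\le(1+C_\eta r')R^\star$ with probability at least $1-\eta$.*

## 4 Examples

The inequality $\mathrm{CVaR}^P_\alpha(W(b))\le R(b)/\alpha$ always holds. Strengthening it gives explicit rates.

**Example 2** (Bounded environments). Suppose $W_e(b)\le KR(b)/\alpha$ almost surely, for every $b$. Then $\omega(\beta)\le K\beta/\alpha$. For fixed $K$, a relative excess risk $\tau$ is reached with
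$$m\asymp\frac1\alpha\Big(\frac p\tau+\frac1{\tau^2}\Big)$$
environments. The rate $\sqrt{p/(\alpha m)}$ would require $p/(\alpha\tau^2)$.

**Example 3** (Heavy tails). Suppose $\mathrm{CVaR}^P_\alpha(W(b)^{q/2})^{2/q}\le KR(b)/\alpha$ for some $q>2$ and all $b$. Hölder's inequality gives $\omega(\beta)\le K(\beta/\alpha)^{1-2/q}$ for $\beta\le\alpha$. The rate is then
$$\Big(\frac p{\alpha m}\Big)^{1-2/q}+\frac1{\sqrt{\alpha m}}.$$
Fourth moments give $\sqrt{p/(\alpha m)}$, and every higher moment improves the dimension-dependent term.

## 5 Discussion and future work

The trimming constructed for Theorem 3 does not depend on $\alpha$. Inequality (1) therefore also holds for every penalty that is a supremum of mixtures of CVaRs. The argument applies to any random seminorm, including $(\sigma_e^2+\mu_e^2)^{1/2}$. So the empirical CVaR of the total risks likewise controls new environments with their own noise laws.

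Three questions remain. We have not determined the exact dependence on dimension in Theorem 6 when $\alpha$ is much larger than $1/d$. We have not optimized its dependence on $\eta$. Finally, we make no optimality claim for the terms involving $n$ in Corollary 8.

## Declaration of AI use

This manuscript, including its proofs, was produced by an AI model.

## A Proofs

We use three standard results. The first is due to Borell (1974). For the other two and for symmetrization, see Boucheron et al. (2013).

- *Borell's lemma.* If $\pi$ is a log-concave probability measure and $K$ is a symmetric convex set with $\pi(K)=\theta>0$, then $\pi((sK)^c)\le\theta((1-\theta)/\theta)^{(s+1)/2}$ for $s\ge1$.
- *Dudley's bound.* Let $F$ lie in the centered Euclidean ball of radius $\rho$ and have covering numbers $\mathcal N(x)$. For independent random signs $\xi_i$, we have $\mathbb E\sup_{f\in F}|\sum_i\xi_if_i|\le C\int_0^\rho\sqrt{\log(2\mathcal N(x))}\,dx$.
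- *Talagrand's inequality.* Let $Z=\sup_f|\sum_i(f(e_i)-P[f])|$ for a countable class of $[0,1]$-valued functions with $\sum_i\operatorname{Var}f(e_i)\le v$. Then $Z\le2\mathbb EZ+C\sqrt{vx}+Cx$ with probability at least $1-\exp(-x)$.

Our processes are continuous in their parameter, so their suprema reduce to countable ones.

### A.1 Proof of Theorem 5

We score each seminorm by its average under a log-concave measure built from the other seminorms. Jambulapati et al. (2023) use scores of this kind to sparsify sums of norms. We need a leave-one-out version.

Fix a norm $\|\cdot\|$ on $\mathbb R^p$. Write $\varphi_e=(N_e-1)_+$ and $\varphi_i=\varphi_{e_i}$. For an index set $I$, let
$$V_I=\|\cdot\|+\lambda\sum_{i\in I}\varphi_i,$$
and let $\pi_I$ be the probability measure on $\mathbb R^p$ with density proportional to $\exp(-V_I)$.

**Lemma 9.** *We have $\pi_I[V_I]\le p$ and*
$$\sum_{i\in I}\min\{1,\pi_{I\setminus\{i\}}[\varphi_i]\}\le C_0\,p/\lambda$$
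*for a universal constant $C_0$.*

*Proof.* The function $V_I$ is convex and Lipschitz with $V_I(0)=0$, so $V_I(u)\le u^T\nabla V_I(u)$ almost everywhere. Integration by parts shows that the right side has mean $p$ under $\pi_I$. This proves the first claim, and hence $\sum_{i\in I}\pi_I[\varphi_i]\le p/\lambda$.

Let $\pi$ be log-concave with $\pi[\varphi_i]\le1$. Then $y:=\pi(N_{e_i}>5)\le\pi[\varphi_i]/4\le1/4$. Borell's lemma gives $\pi(N_{e_i}>5s)\le y\,3^{-(s-1)/2}$ for $s\ge1$. Therefore
$$\pi[\varphi_i^2]\le4\pi[\varphi_i]+Cy\le C_1\pi[\varphi_i].$$

For $s\in[0,\lambda]$, let $h(s)$ be the mean of $\varphi_i$ under the density proportional to $\exp(s\varphi_i-V_I)$. This density is log-concave, and $h'(s)$ is the variance of $\varphi_i$ under it. Thus $0\le h'\le C_1h$ as long as $h\le1$. Since $\lambda\le1$, we get $\min\{1,h(\lambda)\}\le\exp(C_1)h(0)$. Now $h(0)=\pi_I[\varphi_i]$ and $h(\lambda)=\pi_{I\setminus\{i\}}[\varphi_i]$, and summing over $i$ finishes the proof. ∎

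Define $a_j(e)=\min\{1,\pi_{\{1,\dots,j\}}[\varphi_e]\}$. The next lemma uses the forward and backward martingale argument of Aden-Ali et al. (2023).

**Lemma 10.** *Let $m_0\ge2$. With probability at least $1-2\eta$, some $j<m_0$ satisfies*
$$P[a_j]\le C\,\frac{p/\lambda+\log(1/\eta)}{m_0}.$$

*Proof.* Put $U_j=a_{j-1}(e_j)\in[0,1]$ for $m_0/2<j\le m_0$. Condition on the unordered sample $\{e_1,\dots,e_j\}$ and on $e_{j+1},\dots,e_{m_0}$. This fixes $U_{j+1},\dots,U_{m_0}$. By exchangeability and Lemma 9, the conditional mean of $U_j$ is at most $2C_0p/(\lambda m_0)$. Using $\exp(x)\le1+2x$ on $[0,1]$ and removing the terms in increasing order of $j$ gives
$$\mathbb E\exp\Big(\sum_jU_j\Big)\le\exp(4C_0p/\lambda).$$
Conditioning instead on $e_1,\dots,e_{j-1}$ and using $\exp(-x)\le1-x/2$ gives
$$\mathbb E\exp\Big(\sum_j\big(P[a_{j-1}]/2-U_j\big)\Big)\le1.$$
By Markov's inequality, $\sum_jP[a_{j-1}]\le8C_0p/\lambda+4\log(1/\eta)$ with probability at least $1-2\eta$. The sum has at least $m_0/2$ terms. ∎

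*Proof of Theorem 5.* The claim is trivial for $m<4$. It suffices to prove it for $|u|\le\rho$ with constants independent of $\rho$, because the corresponding events decrease as $\rho\to\infty$. Take $\|u\|=|u|/\rho$ and put
$$D=p\log(2A)+\log(1/\eta),\qquad L=D/\lambda.$$

Split the sample into halves $I_1,I_2$, each of size at least $m/3$. Condition on the first half, and suppose that the event of Lemma 10 holds for it. Let $V,\pi,a$ belong to the index $j$ supplied by the lemma, so that $mP[a]\le CL$. For integers $s,l\ge0$, define
$$\Theta_{s,l}=\Big\{u\in\Theta:\ |u|\le\rho,\ \ \sum_{i\in I_1}\varphi_i(u)\le2^sL,\ \ \lambda mP[f(u)]\le2^lL\Big\},$$
$$Z=\sup_{u\in\Theta_{s,l}}\Big|\sum_{i\in I_2}\big(f_{e_i}(u)-P[f(u)]\big)\Big|.$$

*Step 1: a volume bound.* Fix the second half as well. Let
$$S=\sum_{i\in I_2}a(e_i),\qquad G=\{i\in I_2:a(e_i)<1\}.$$
Then $|I_2\setminus G|\le S$ and $\pi[\sum_{i\in G}\varphi_i]\le S$. Consider the symmetric convex sets
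$$K=\{V\le4p\},\qquad K'=K\cap\Big\{\sum_{i\in G}\varphi_i\le4S\Big\}.$$
Lemma 9 and Markov's inequality give $\pi(K')\ge1/2$. Since $V\ge0$,
$$\operatorname{vol}(K')\ge\int_{K'}\exp(-V)\ge\tfrac12\int\exp(-V)\ge\tfrac12\exp(-4p)\operatorname{vol}(K).$$

On $\Theta_{s,l}$ we have $V\le1+2^sD$. By convexity, $\Theta_{s,l}\subseteq\kappa K$ with $\kappa=1+2^sD/p$. For $x\in(0,1]$, choose a maximal subset of $\Theta_{s,l}$ whose pairwise differences lie outside $(x^2/A)K'$. The translates of $(x^2/(2A))K'$ by its points are disjoint and lie in $2\kappa K$. It therefore has at most $2\exp(4p)(4\kappa A/x^2)^p$ points. The logarithm of this number is at most
$$CD(1+s)+2p\log(1/x).\tag{3}$$

*Step 2: the expected supremum.* Each $u\in\Theta_{s,l}$ has a point $u'$ of this subset with $u-u'=(x^2/A)v$ for some $v\in K'$. The differences $\Delta_i=|f_{e_i}(u)-f_{e_i}(u')|$ satisfy $\Delta_i\le1$ and $\Delta_i\le x^2(1+\varphi_i(v))$. Hence
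$$\sum_{i\in G}\Delta_i^2\le x^2\sum_{i\in G}\big(f_{e_i}(u)+f_{e_i}(u')+\varphi_i(v)\big)\le x^2M,$$
where $M=2(2^lL/\lambda+Z)+4S$.

The vectors $(f_{e_i}(u))_{i\in G}$ have norm at most $\sqrt M$, and (3) bounds their log covering number at radius $x\sqrt M$. Dudley's bound gives
$$\mathbb E_\xi\sup_{u\in\Theta_{s,l}}\Big|\sum_{i\in I_2}\xi_if_{e_i}(u)\Big|\le S+C\sqrt{MD(1+s)}.$$
Now average over the second half. Symmetrization, Jensen's inequality and $\mathbb ES\le CL$ yield
$$\mathbb EZ\le CL+C\sqrt{(2^lL/\lambda+\mathbb EZ)\,D(1+s)}.$$
Solving this inequality and using $D=\lambda L$ gives
$$\mathbb EZ\le CL\big(1+s+\sqrt{2^l(1+s)}\big).$$

*Step 3: all $s$ and $l$.* Apply Talagrand's inequality with variance bound $2^lL/\lambda$ and exponent $\log(1/\eta)+s+l+2\le CD(1+s+l)$. With probability at least $1-\eta$, for all $s,l$,
$$Z\le CL\big(1+s+l+\sqrt{2^l(1+s+l)}\big)\le\tfrac14(2^s+2^l)L+CL.$$
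For a given $u$, choose the smallest $s$ and $l$ with $u\in\Theta_{s,l}$. Then
$$\Big|\sum_{i\in I_2}\big(f_{e_i}(u)-P[f(u)]\big)\Big|\le\tfrac12\lambda mP[f(u)]+\tfrac12\sum_{i\in I_1}\varphi_i(u)+CL.$$
Exchange the halves and add the two bounds. The total failure probability is at most $6\eta$, and replacing $\eta$ by $\eta/6$ completes the proof. ∎

### A.2 Proofs of Section 2.2

From now on we identify $b$ with $u_b=(-b^T,1)^T\in\mathbb R^p$. For any $u\in\mathbb R^p$, let $\mu_e(u)$ and $\sigma_e^2(u)$ be the mean and variance of $(X^T,Y)u$ in environment $e$. Both $|\mu_e|$ and $\sigma_e$ are seminorms.

**Lemma 11.** *Let $N_e$ be a random seminorm on $\mathbb R^p$, and let $\beta$ be as in Theorem 3. Write $F(x)=P(N(u)^2>x)$ and $F_m(x)=P_m(N(u)^2>x)$. With probability at least $1-\eta$, for all $u$ and all $\alpha\in(0,1]$,*
$$\int_0^\infty\min\{\alpha,(F-\beta)_+\}\,dx\le(1+\tau)\int_0^\infty\min\{\alpha,F_m\}\,dx.\tag{4}$$

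*Proof.* For every integer $j\ge0$ with $2^j<2/\tau$, apply Theorem 5 on $\mathbb R^p\times[0,1]$ to
$$f_e(u,t)=\min\big\{1,\ 2^j(\min\{N_e(u)^2,1\}-t)_+\big\}.$$
Use the seminorm $\max\{N_e(u),|t|\}$, the constants $A=3\cdot2^j$ and $\lambda_j=\tau2^j/4\le1/2$, and failure probability $\eta2^{-j-1}$. We work on the intersection of these events.

Fix $u$ and $\alpha$. If $\inf\{x\ge0:F(x)\le\beta\}=0$, the left side of (4) vanishes. Otherwise rescale $u$ so that this infimum is $1$. Let $t=\inf\{x\ge0:F_m(x)\le\alpha\}$. The integral on the right of (4) equals
$$I=\alpha t+\int_t^\infty F_m.$$
The left side is at most $\alpha$, so (4) holds if $t\ge1/(1+\tau)$.

Otherwise $g:=1-t>\tau/2$, and the left side of (4) is at most
$$\alpha t+\int_t^1F-\beta g.\tag{5}$$
Choose $j$ with $2^{-j-1}<g\le2^{-j}$. Then $P[f(u,t)]=2^j\int_t^1F$, and likewise for $P_m$. Using $(1-\lambda_j)^{-1}\le1+2\lambda_j\le2$ and $2(N-1)_+\le(N^2-1)_+$, Theorem 5 gives
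$$\int_t^1F\le(1+2\lambda_j)\int_t^1F_m+\int_1^\infty F_m+C\,\frac{j+1}{4^j}\,\frac{p+\log(1/\eta)}{\tau m}.$$
Since $(j+1)4^{-j}\le2g$, the last term is at most $\beta g$ if the constant in $\beta$ is large enough. Since $\min\{\alpha,F_m\}$ is nonincreasing,
$$2\lambda_j\int_t^1F_m\le\frac\tau g\int_t^1\min\{\alpha,F_m\}\le\tau\int_0^1\min\{\alpha,F_m\}\le\tau I.$$
Thus (5) is at most $(1+\tau)I$. ∎

*Proof of Theorem 3.* The integral on the right of (4) is $\alpha\,\mathrm{CVaR}^{P_m}_\alpha(N(u)^2)$. The left side is $\alpha$ times the CVaR under $P$ after the largest fraction $\beta$ of the values has been set to zero. Apply Lemma 11 to $|\mu_e|$, and to $\sigma_e$ at level $1$, each with failure probability $\eta/2$. Trimming both exceptional parts proves (1), after enlarging the constant in $\beta$.

For (2), let $z=\mathrm{CVaR}^{P_m}_\alpha(\mu(b)^2)$. The risk at shift $\delta_e$ is $P_m[\sigma^2(b)]+\mu_e(b)^2$. The probability in (2) is therefore $s=F(\gamma z)$, with $N_e=|\mu_e|$. Suppose $s>\beta$. By right continuity of $F$ and (4),
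$$\gamma z\min\{\alpha,s-\beta\}<(1+\tau)\alpha z.$$
This forces $z>0$. Because $\gamma\ge1+\tau$, the minimum must be $s-\beta$, and (2) follows. ∎

*Proof of Proposition 4.* Take $B=0$, no noise and $Y=0$. For each $j\le d$, let the shift of $X$ be the $j$-th unit vector with probability $h/m$. Otherwise let it be zero. We will choose $h$ with $1\le h\le\alpha m/(4d)$.

Let $n_j$ count the training environments of type $j$, and let $b$ be the indicator vector of $J=\{j:h>(1+\tau)n_j\}$. Then
$$R^\beta(b)\ge\frac\gamma{\alpha m}\big(h|J|-\beta m\big),\qquad\hat R(b)\le\frac\gamma{\alpha m}\sum_{j\in J}n_j.$$
So (1) fails whenever $U:=\sum_j(h-(1+\tau)n_j)_+$ exceeds $\beta m$.

Each $n_j$ has mean $h$, variance in $[3h/4,h]$, and fourth central moment at most $4h^2$. Hölder's inequality gives $\mathbb E(h-n_j)_+\ge c_0\sqrt h$ for a universal $c_0\in(0,1]$. Choose $h=(c_0/(2\tau))^2$, which is admissible for $\tau\le c_0/2$. Then
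$$\mathbb EU\ge d(c_0\sqrt h-\tau h)=\tfrac12c_0d\sqrt h,\qquad\mathbb EU^2\le d^2h.$$
By the Paley–Zygmund inequality, $U\ge c_0^2d/(8\tau)$ with probability at least $c_0^2/16$. ∎

### A.3 Proofs of Theorem 6 and Corollary 8

*Proof of Theorem 6.* Extend $R$, $\hat R$ and $W_e$ to $u\in\mathbb R^p$. They are squares of seminorms, so the minima over $b$ are attained. By homogeneity and continuity, $\nu[W(u)]\le\omega(\beta)R(u)$ for all $u$ and all $\nu\le P$ of mass at most $\beta$. Rescaling $\nu$ shows that $\omega(s\beta)\le s\,\omega(\beta)$ for $s\ge1$.

Define
$$J_e(u,t)=\sigma_e^2(u)+\gamma t+\frac\gamma\alpha(\mu_e(u)^2-t)_+.$$
By Rockafellar and Uryasev (2000), $R(u)=\min_tP[J(u,t)]$, and the minimum is attained at some $t\in[0,R(u)/\gamma]$. The same holds for $P_m$. Let $(u^\star,t^\star)$ and $(\hat u,\hat t)$ be such joint minimizers for $P$ and $P_m$, with $\hat u=u_{\hat b}$. Put $\hat v=\hat u-u^\star$. Below, $v$ ranges over vectors with last coordinate zero.

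*Step 1: localization.* The representation above gives $R(b)\le R^\beta(b)+\omega(\beta)R(b)$. Apply Theorem 3 with $\tau=1$. For its value of $\beta$ we have $\omega(\beta)\le C_\eta r$, which is at most $1/2$ if the constant in Theorem 6 is large enough. Hence $R\le4\hat R$ with probability at least $1-\eta$.

Also $\mathbb E\hat R(u^\star)\le P[J(u^\star,t^\star)]=R^\star$. By Markov's inequality, with probability at least $1-2\eta$,
$$R(\hat u)\le4R^\star/\eta,\qquad R(\hat v)\le9R^\star/\eta,\qquad\gamma\hat t\le R^\star/\eta.\tag{6}$$
This settles the case $R^\star=0$. Otherwise set
$$T=\frac{36R^\star}\eta\Big(\frac mp\,\omega(p/m)+\frac1\alpha\Big),\qquad\text{so that}\qquad\frac{Tp}m\le C_\eta rR^\star.$$
If $R(u)\le9R^\star/\eta$, the event $\{W(u)>T/4\}$ has probability at most $p/m$. Otherwise a part of it with mass $p/m$ would contradict the definition of $\omega$. For such $u$ we therefore have
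$$T\,P(W(u)>T/4)+P[(W(u)-T/4)_+]\le C_\eta rR^\star.\tag{7}$$

*Step 2: decomposition.* Subdifferentiation and expectation commute for finite convex integrands with finite expectation (Rockafellar and Wets, 1982). Optimality of $(u^\star,t^\star)$ thus provides measurable weights $w_e\in[0,1]$ with the following properties. We have $w_e=1$ if $\mu_e(u^\star)^2>t^\star$ and $w_e=0$ if $\mu_e(u^\star)^2<t^\star$. Moreover,
$$P[w]=\alpha,\qquad P[q(u^\star,v)]=0\quad\text{for all }v,$$
where $q_e(\cdot,\cdot)$ is the bilinear form of $q_e(u)=\sigma_e^2(u)+(\gamma/\alpha)w_e\mu_e(u)^2$.

For $u=u^\star+v$, direct expansion gives
$$J_e(u,t)-J_e(u^\star,t^\star)=2q_e(u^\star,v)+\gamma(1-w_e/\alpha)(t-t^\star)+D_e(v,t),\tag{8}$$
where
$$D_e(v,t)=q_e(v)+\frac\gamma\alpha\Big[(1-w_e)(\mu_e(u)^2-t)_++w_e(t-\mu_e(u)^2)_+\Big]\ge q_e(v)\ge0.$$
Write $\hat D_e=D_e(\hat v,\hat t)$. The two linear terms in (8) have mean zero, so
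$$R(\hat b)-R^\star\le P[\hat D].\tag{9}$$

*Step 3: the remainder.* Restrict to $0\le t\le R^\star/(\gamma\eta)$, so that $(\gamma/\alpha)(t+t^\star)\le T/2$. Then
$$\tfrac12(W_e(v)-T)\le D_e(v,t)\le W_e(v)+W_e(u)+T/2.\tag{10}$$
The upper bound is immediate. For the lower bound, use $W_e(v)=q_e(v)+(\gamma/\alpha)(1-w_e)\mu_e(v)^2$ and
$$(1-w_e)\mu_e(v)^2\le2(1-w_e)(\mu_e(u)^2-t)_++2t+2t^\star.$$

We apply Theorem 5 to
$$f_e(v,t)=\min\{1,D_e(v,t)/T\}\,\mathbf 1\{W_e(u^\star)\le T\},\qquad N_e(v,t)=\max\Big\{\sqrt{W_e(v)/T},\ \frac{\gamma|t|}{\alpha T}\Big\}.$$
If $W_e(u^\star)\le T$ and $D_e\le T$, then $W_e(v)\le3T$ by (10). At such points, the derivative of $D_e$ in direction $(v',t')$ is bounded in absolute value by
$$2\big(\sqrt{W_e(v)}+\sqrt{W_e(u)}\big)\sqrt{W_e(v')}+\frac\gamma\alpha|t'|\le10\,T\,N_e(v',t').$$
Integrating along segments verifies the Lipschitz condition with $A=10$. Inequality (10) also gives $(N_e(v,t)-1)_+\le D_e(v,t)/T$.

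With $\lambda=1/2$, Theorem 5 now shows that, with probability at least $1-\eta$,
$$T\,P[f(v,t)]\le4P_m[D(v,t)]+C_\eta rR^\star\qquad\text{for all }(v,t).$$
Finally, $D_e\le Tf_e+T\,\mathbf 1\{W_e(u^\star)>T\}+(D_e-T)_+$. By (10), the last term is at most $(W_e(v)-T/4)_++(W_e(u)-T/4)_+$. Using (6) and (7), we conclude that
$$P[\hat D]\le4P_m[\hat D]+C_\eta rR^\star.\tag{11}$$

*Step 4: the linear terms.* We use offset symmetrization, as in Liang et al. (2015). Let
$$\Gamma=\sup_v\Big\{-2P_m[q(u^\star,v)]-\tfrac1{10}\big(P_m[q(v)]+P[q(v)]\big)\Big\}\ge0.$$
Since $P[q(u^\star,v)]=0$, introducing an independent sample and random signs gives
$$\mathbb E\Gamma\le\frac2m\,\mathbb E\sup_v\sum_i\Big(2\xi_iq_{e_i}(u^\star,v)-\tfrac1{10}q_{e_i}(v)\Big).$$

Write $q_{e_i}(u^\star+v)=|y_i+A_iv|^2$. Let $\Pi$ be the orthogonal projection onto the space $\{(A_iv)_{i\le m}\}$, which has dimension at most $p$. The supremum equals $10|\Pi(\xi_iy_i)_{i\le m}|^2$. Its mean over the signs is at most $10\sum_ih_i|y_i|^2$, where $h_i$ is the operator norm of the $i$-th diagonal block of $\Pi$. We have $h_i\le1$, $\sum_ih_i\le p$, and $|y_i|^2\le W_{e_i}(u^\star)$. By (7),
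$$\mathbb E\Gamma\le20\big(Tp/m+P[(W(u^\star)-T)_+]\big)\le C_\eta rR^\star.$$

Also $\operatorname{Var}(w)\le\alpha(1-\alpha)$. By the inequalities of Markov and Chebyshev, $\Gamma\le C_\eta rR^\star$ and $|1-P_m[w]/\alpha|\le C_\eta r$ with probability at least $1-2\eta$.

*Step 5: conclusion.* The empirical mean of (8) at $(\hat u,\hat t)$ is nonpositive. Together with Step 4, (6) and $q_e(\hat v)\le\hat D_e$, this gives
$$P_m[\hat D]\le\tfrac1{10}\big(P_m[\hat D]+P[\hat D]\big)+C_\eta rR^\star.$$
Substituting into (11) yields $P[\hat D]\le\frac49P[\hat D]+C_\eta rR^\star$. As $P[\hat D]$ is finite, (9) proves the claim with failure probability $5\eta$. Replace $\eta$ by $\eta/5$. ∎

*Proof of Corollary 8.* The preceding proof uses only that the pairs $(\mu_e,\sigma_e^2)$ are independent and identically distributed, with $\mu_e$ linear, $\sigma_e^2$ a nonnegative quadratic form, and $W_e(u)$ integrable. It therefore applies to the sample means $\hat\mu_e$ and the sample variances. Their population loss is
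$$R_n(b)=(1-1/n)P[\sigma^2(b)]+\gamma\,\mathrm{CVaR}_\alpha(\hat\mu(b)^2).$$
The map $Z\mapsto\mathrm{CVaR}_\alpha(Z^2)^{1/2}$ is a norm, and $\mathrm{CVaR}_\alpha((\hat\mu-\mu)^2)\le P[\sigma^2]/(\alpha n)$. The triangle inequality gives
$$\big|\sqrt{R_n}-\sqrt R\big|\le\Big(\frac1n+\sqrt{\frac\gamma{\alpha n}}\Big)\sqrt R.$$
Combine this with Theorem 6 for $R_n$. ∎

### A.4 Proof of Theorem 7

Put $k=\alpha m$ and $w=\omega_0(d/m)\le1$. Concavity gives $\omega_0(\beta)\ge17\beta/\alpha$ and $\omega_0(p/m)\le2w$. It therefore suffices to prove the lower bounds $cw$ and $c/\sqrt k$ separately. Take $B=0$ and no hidden variables, and write shifts as pairs for $(X,Y)$.

*The term $w$.* Let $a^2=4wk/(17d)\ge4$ and $s\in\{-1,1\}^d$. Let $\mathbf e_j$ be the $j$-th unit vector. The law $P_s$ has no noise and the following shifts, for $j=1,\dots,d$.

| Shift | Probability |
|---|---|
| $(0,1)$ | $1/2$ |
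| $(\mathbf e_j/a,\,0)$ | $1/(2d)-1/m$ |
| $(\mathbf e_j,\,\pm a)$, called rare | $(2\pm s_j)/(4m)$ |

Since $m\ge4d$ and $\alpha\le1/(4d)$, each shift in the first two rows has probability at least $\alpha$. Hence $R(b)/\gamma\ge\max\{1,\|b\|_\infty^2/a^2\}$. So $\mu_e(b)^2\le R(b)/\gamma$ in the first two rows, and $\mu_e(b)^2\le4a^2R(b)/\gamma$ for rare shifts. By concavity and monotonicity of $\omega_0$,
$$\omega(\beta)\le\frac\beta\alpha+\frac{16w}{17}\min\{1,\beta m/d\}\le\omega_0(\beta).$$

Consider the reweighting that has density $1/\alpha$ on the rare shifts and puts its remaining mass on $(0,1)$. It gives
$$\frac{R(b)}\gamma\ge1+\frac dk\Big(\frac{3a^2}4-1\Big)+\frac1k\Big|b-\frac a2s\Big|^2.$$
At $b=as/2$, the rare squared residuals are at least $1$, and those in the second row equal $1/4$. Equality therefore holds there. Consequently
$$R^\star\le2\gamma,\qquad R(b)-R^\star\ge\frac{\gamma a^2}{4k}\,\#\{j:s_jb_j\le0\}.$$

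Draw $s$ uniformly. With probability $(1-1/m)^m\ge1/4$, no rare shift with index $j$ is observed. In that case $s_j$ is uniform given the data. The expected fraction of indices with $s_j\tilde b_j\le0$ is thus at least $1/8$, so this fraction is at least $1/16$ with probability at least $1/15$. The same holds for some fixed $s$. On this event, $R(\tilde b)-R^\star\ge\gamma a^2d/(64k)\ge cwR^\star$.

*The term $1/\sqrt k$.* Use only the first covariate, and put $\theta=1/(2\sqrt k)$. In every environment, $X_1$ has centered Gaussian noise of variance $\gamma\theta$, and $Y$ has no noise. The shift is $(0,1)$ with probability $\alpha$ under $P_0$ and with probability $\alpha(1-\theta)$ under $P_1$. Otherwise it is $(1/2,1/2)$.

Under either law, $\mu_e(b)^2\le2R(b)/\gamma$ and $\sigma_e^2(b)\le R(b)$. Thus $\omega(\beta)\le3\beta/\alpha\le\omega_0(\beta)$. Moreover,
$$\frac{R(b;P_0)}\gamma\ge1+\theta b_1^2,\qquad\frac{R(b;P_1)}\gamma\ge1-\theta+\theta b_1^2+\frac\theta4(1-b_1)^2.$$
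The right sides are minimized at $b_1=0$ and $b_1=1/5$, respectively, and equality holds there. Both minima are at most $1$. The relative excess risk is therefore at least $\theta/100$ under $P_0$ if $\tilde b_1\ge1/10$, and under $P_1$ if $\tilde b_1<1/10$.

The Kullback–Leibler divergence of the sample law under $P_1$ from that under $P_0$ is at most $m\alpha\theta^2/(1-\alpha)\le1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$. One of the two errors thus has probability at least $1/4$. ∎
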